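# THE MINIMAX SAMPLE SIZE FOR SUBUNIFORM POSTERIOR ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations ensure that all priors in a class $\Gamma$ give every hypothesis the same posterior probability to within $c$, except for data of marginal probability $\varepsilon$? DasGupta and Mukhopadhyay posed this question and treated normal and uniform likelihoods. We solve it in the minimax sense for $p$ dimensional location models with $\sigma$-subgaussian errors. The error density need not be smooth or unimodal, and the posterior may be far from normal.

The answer is governed by the Gaussian width of the set of scores $\{\nabla\log\pi(\theta):\pi\in\Gamma\}$. We prove a finite sample bound in terms of this width, with no further dependence on $p$. For every class with bounded, uniformly equicontinuous scores, we find the exact limit of $n$ times the worst mean square range of posterior probabilities. For $N$ priors with scores bounded by $K$, the minimax sample size is, up to universal constants,

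$$1+\frac{\sigma^2K^2}{c^2}\Big\{\min(p,\log N)+\log\frac1\varepsilon\Big\}.$$

The lower bounds come from a construction based on secret sharing. For each $n\ge2$ there are smooth error densities, weakly close to the normal, under which $n$ iid observations give an almost exactly two point posterior.

Key words: Prior, Posterior, Subuniform robustness, Sample size, Gaussian width, Least favorable distribution, Nonregular, Semiparametric.

AMS Classification: 62F15, 62F35, 62C20.

## 1 Introduction

### 1.1 The general goal

Let $\Gamma$ be a class of positive, continuously differentiable prior densities on $\mathbb R^p$. For data $x$, define the range

$$R(x)=\sup_B\Big[\sup_{\pi\in\Gamma}\pi(B|x)-\inf_{\pi\in\Gamma}\pi(B|x)\Big],$$

and put $R(x)=1$ if some posterior is undefined. We write $R_n$ when there are $n$ observations, and $P_\pi$ for the joint law of $\theta\sim\pi$ and the data. DasGupta and Mukhopadhyay (1992) asked for an explicit sample size beyond which

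$$P_\pi(R_n>c)\le\varepsilon\qquad\text{for all }\pi\in\Gamma. \tag{1}$$

They called such a guarantee *subuniform* robustness. Among the matters they left open were the effect of the dimension and the case of semiparametric priors.

Their results concern normal and uniform likelihoods. Later work on robust sample sizes, such as De Santis (2006) and De Santis, Fasciolo and Gubbiotti (2011), also relies on posteriors that can be computed. The merging theorem of Blackwell and Dubins (1962) and the theorem of Stone (1970) on invariant posteriors are general, but they give no sample size.

Finite sample bounds on the effect of the prior were obtained by Ley, Reinert and Swan (2017) and Ghaderinezhad and Ley (2019). These require a Stein kernel of the posterior. The stability bounds of Gustafson and Wasserman (1995) and Sprungk (2020) deteriorate as data accumulate. Normal approximations in high dimension require a smooth likelihood and typically $n\gg p^2$; see Katsevich (2023).

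We seek the best prescription that uses only the scale of the errors. Let

$$X_i=\theta+e_i,\qquad e_1,e_2,\ldots\ \text{iid with density } f .$$

A random vector $e$ is $\sigma$-*subgaussian* if $E\exp\langle v,e\rangle\le\exp(\sigma^2|v|^2/2)$ for all $v$. Let $\mathcal F_\sigma$ be the set of densities of such vectors. Define $n_0(\Gamma,c,\varepsilon)$ as the least positive integer such that (1) holds for all $n\ge n_0$ and all $f\in\mathcal F_\sigma$. Posteriors are always computed with the correct likelihood.

The following notation is used throughout. The score of a prior is $s_\pi=\nabla\log\pi$, and $G\sim N_p(0,I)$ is independent of $\theta$. The width of the set of scores in the direction $u$ is

$$\rho(\theta,u)=\sup_{\pi\in\Gamma}\langle s_\pi(\theta),u\rangle-\inf_{\pi\in\Gamma}\langle s_\pi(\theta),u\rangle . \tag{2}$$

The radius, diameter and Gaussian width are

$$K=\sup_{\pi,\theta}|s_\pi(\theta)|,\qquad D=\sup_{\theta,\,|u|=1}\rho(\theta,u),\qquad W=\sup_\theta E\rho(\theta,G).$$

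The condition $K<\infty$ is condition (33) of DasGupta and Mukhopadhyay. Under it, $\rho(\theta,\cdot)$ is a $D$-Lipschitz seminorm. If $\Gamma$ has $N\le\infty$ members, the usual bound for Gaussian maxima gives

$$D\le2K,\qquad W^2\le4D^2\min(p,\log N). \tag{3}$$

We take $0<c,\varepsilon<1$ and write $\kappa=\log(1+c)$, so that $\kappa\ge c/2$. Should $R$ fail to be measurable, our upper bounds hold for outer probabilities and expectations.

### 1.2 An illustrative example

Suppose each of several clients has a prior proportional to $\exp\{-K(1+|\theta-\mu|^2)^{1/2}\}$, with a center $\mu$ of his or her own choosing. Take $\sigma=1$ and $K=c=\varepsilon=0.1$. By Theorem 2, 78 observations suffice for two clients and 309 suffice for a million. These numbers are valid in every dimension, for every choice of centers, and for every $f\in\mathcal F_1$.

Now let $\Gamma$ contain all centers. For normal errors and small $c$, a first order calculation gives a sample size of about $0.64\,\sigma^2K^2/c^2$, again free of $p$. This is misleading for other errors.

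To see why, imagine that the errors are normal but their mean $\bar e$ is disclosed up to sign. Only two values of $\theta$ remain possible, namely $\bar X\pm\bar e$, and they have equal likelihood. Whatever the direction of $\bar e$, some clients have centers far out along it on either side. The range is therefore $\tanh(K|\bar e|)$, and about $p\sigma^2K^2/c^2$ observations are needed.

Theorem 3 shows that an ordinary iid sample can make this disclosure by itself. Theorem 4 shows that asymptotically nothing worse can happen.

### 1.3 Overview

The main conclusions are as follows.

a. A sample of size $C\sigma^2\{K^2+(W^2+D^2\log(2/\varepsilon))/c^2\}$ is always enough. The guarantee persists through all later observations. It also holds when $f$ is unknown and has an arbitrary prior on $\mathcal F_\sigma$.

b. The width is the correct quantity for each individual class. If the scores are bounded and uniformly equicontinuous, then

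$$\lim_{n\to\infty}\ n\sup_{f\in\mathcal F_\sigma}E_\pi R_n^2=\frac{\sigma^2}{4}E_\pi\rho(\theta,G)^2 .$$

c. The limit is unchanged if the supremum runs over all iid models with a $\sigma$-subgaussian unbiased estimator. Location models are thus least favorable in this much larger family.

d. Averaging over the marginal is what removes the dimension. Two priors need a sample size free of $p$ under (1), but one of order $p$ if the guarantee must hold at every fixed $\theta$.

### 1.4 Outline

Section 2 gives the sample size prescriptions. Section 3 constructs the least favorable errors. Section 4 proves sharpness, first for a given class and then uniformly in the dimension and the number of priors. Section 5 is a summary, and the Appendix lists some numerical values.

## 2 Sample size prescriptions

### 2.1 A general inequality

**Theorem 1** *Consider a dominated model with a statistic $T$ such that the law of $U=T-\theta$ does not depend on $\theta$. For every $\pi\in\Gamma$ and $\lambda\ge1$,*

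$$P_\pi(R>c)\le e^{-\lambda\kappa}\Big(E_\pi e^{2\lambda\rho(\theta,U)}\Big)^{1/2}\Big(E_\pi e^{4|\langle s_\pi(\theta),U\rangle|}\Big)^{1/2}. \tag{4}$$

*Given an increasing sequence of data sets, each of which determines $T$, the same bound holds for the probability that $R>c$ for at least one of them.*

**Discussion.** The right side is what a linear approximation of the log priors would suggest, and it has no remainder term. A Taylor expansion could not give this. For the sample mean, $|U|$ is of order $\sigma\sqrt{p/n}$, which may be very large. The proof interpolates along the segment from $\theta$ to $T$, in the manner of Maurey and Pisier (see Pisier (1986)), and uses the near invariance of $\pi$ under translation by $U$.

We need two lemmas. Put

$$\Delta=\sup_{\pi'\in\Gamma}\log\frac{\pi'(\theta)}{\pi'(T)}-\inf_{\pi'\in\Gamma}\log\frac{\pi'(\theta)}{\pi'(T)} .$$

**Lemma 1** *In any dominated model and for any statistic $T$ with values in $\mathbb R^p$, almost surely under $P_\pi$,*

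$$R\le E_\pi(e^{\Delta}|X)-1,\qquad R^2\le\tfrac14E_\pi(\Delta^2e^{2\Delta}|X).$$

**Proof:** Fix the data, and let $E$ denote expectation under $\nu=\pi(\cdot|x)$. We may assume $Ee^\Delta<\infty$. For $\pi_1,\pi_2\in\Gamma$ set

$$g_j=\log(\pi_j/\pi)(\theta)-\log(\pi_j/\pi)(T).$$

The posterior under $\pi_j$ is $e^{g_j}\nu/Ee^{g_j}$. The numbers $0,g_1,g_2$ lie in an interval of length $\Delta$. Let $g_-$ and $g_+$ be the least and the greatest of them.

Both posteriors dominate $e^{g_-}\nu/Ee^{g_+}$. Their variational distance is therefore at most

$$1-\frac{Ee^{g_-}}{Ee^{g_+}}\le E(e^{g_+}-e^{g_-})\le Ee^\Delta-1 .$$

Next let $a_j=e^{g_j/2}\in L^2(\nu)$. The Hellinger affinity of the two posteriors is the cosine of the angle between $a_1$ and $a_2$. By Le Cam's inequality the variational distance is at most the sine of this angle, so its square is at most

$$\frac{E(a_1-a_2)^2}{Ea_1^2}\le\tfrac14E(\Delta^2e^\Delta)\,Ee^{\Delta}\le\tfrac14E(\Delta^2e^{2\Delta}).$$

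The first inequality uses $1/Ee^{g_1}\le Ee^{-g_1}$. The second holds because increasing functions of $\Delta$ are positively correlated. ∎

The next lemma is proved by the self-bounding argument that Cruzeiro (1983) used for flows.

**Lemma 2** *For $u\in\mathbb R^p$ and $|t|\le1$,*

$$\int\frac{\pi(\theta+tu)^2}{\pi(\theta)}\,d\theta\le J(u):=\int e^{4|\langle s_\pi(\theta),u\rangle|}\pi(\theta)\,d\theta .$$

**Proof:** Let $\Omega$ be a closed ball. Let $M(t)$ be the integral on the left restricted to $\{\theta\in\Omega,\ \theta+tu\in\Omega\}$, and let $M=\sup_{|t|\le1}M(t)$, which is finite. By Jensen's inequality,

$$\Big(\frac{\pi(\theta+tu)}{\pi(\theta)}\Big)^2\le\int_0^1e^{2|\langle s_\pi(\theta+rtu),u\rangle|}\,dr .$$

Multiply by $\pi(\theta)$, integrate, and substitute $y=\theta+rtu$, which lies in $\Omega$ by convexity. The Cauchy–Schwarz inequality gives

$$M(t)\le\int_0^1\!\int_{\{y\in\Omega,\ y-rtu\in\Omega\}}e^{2|\langle s_\pi(y),u\rangle|}\,\pi(y-rtu)\,dy\,dr\le J(u)^{1/2}M^{1/2}.$$

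Hence $M\le J(u)$. Now let $\Omega$ increase to $\mathbb R^p$. ∎

**Proof of Theorem 1:** Under $P_\pi$, $\theta$ and $U$ are independent, and $\Delta\le\int_0^1\rho(\theta+tU,U)\,dt$. By Jensen's inequality, a change of variable, Cauchy–Schwarz and Lemma 2,

$$E_\pi(e^{\lambda\Delta}|U=u)\le\int_0^1\!\!\int e^{\lambda\rho(y,u)}\pi(y-tu)\,dy\,dt\le\Big(\int e^{2\lambda\rho(y,u)}\pi(y)\,dy\Big)^{1/2}J(u)^{1/2}.$$

Integrating over $u$ and using Cauchy–Schwarz again, we see that $E_\pi e^{\lambda\Delta}$ is at most the product of the two square roots in (4).

By Lemma 1, $(1+R)^\lambda\le E_\pi(e^{\lambda\Delta}|X)$. Along an increasing sequence of data sets the right side is a nonnegative martingale. Doob's maximal inequality gives both assertions. ∎

### 2.2 Subgaussian errors

**Theorem 2** *Let $K<\infty$. For every $f\in\mathcal F_\sigma$ and $\pi\in\Gamma$,*

$$P_\pi(R_m>c\ \text{ for some } m\ge n)\le\varepsilon$$

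*under either of the following conditions.*

a. *For a universal constant $C$,*

$$n\ge C\sigma^2\Big\{K^2+\frac{W^2+D^2\log(2/\varepsilon)}{c^2}\Big\}. \tag{5}$$

b. *$\Gamma$ has $N$ members and*

$$n\ge4\sigma^2\max\Big\{K^2,\ \frac{D^2\log(4N/\varepsilon)}{\kappa^2}\Big\}. \tag{6}$$

**Discussion.** Condition (6) does not involve $p$. The clients can therefore agree on every hypothesis long before $\theta$ is estimated accurately.

The proof uses only that $\bar X-\theta$ has a $\sigma/\sqrt n$-subgaussian law that does not depend on $\theta$. This remains true if $f$ is unknown and the clients share an arbitrary prior for it on $\mathcal F_\sigma$, independent of $\theta$. The theorem thus covers semiparametric location problems, with no consistency or Bernstein–von Mises assumption. It also covers linear regression with independent $\sigma$-subgaussian errors and design matrix $Z$. One takes $T$ to be the least squares estimator and replaces $n$ by the smallest eigenvalue of $Z'Z$.

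Part a uses the following form of the comparison theorem of Talagrand (1987).

**Lemma 3** *There is a universal constant $C_0$ such that $EF(V)\le EF(C_0G)$ for every $1$-subgaussian vector $V$ and every convex $F:\mathbb R^p\to\mathbb R$.*

**Proof:** See van Handel (2025), Theorem 1.1.

**Proof of Theorem 2:** Apply Theorem 1 with $T$ the mean of the first $n$ observations. If $n\ge4\sigma^2K^2$, the last factor in (4) is at most

$$\{2\exp(8\sigma^2K^2/n)\}^{1/2}\le\sqrt2\,e<4 .$$

For part a, Gaussian concentration gives $Ee^{a\rho(\theta,G)}\le\exp(aW+a^2D^2/2)$ for each $\theta$ and $a>0$. By Lemma 3, the right side of (4) is then at most

$$4\exp\Big(-\lambda\kappa+\frac{\lambda C_0\sigma W}{\sqrt n}+\frac{\lambda^2C_0^2\sigma^2D^2}{n}\Big).$$

Take $\lambda=3\log(4/\varepsilon)/\kappa$. If $C$ is large enough, (5) makes each of the last two terms at most $\lambda\kappa/3$, and the bound is at most $\varepsilon$.

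For part b, $\rho(\theta,U)$ is the maximum of the $N^2$ numbers $\langle s_{\pi_j}(\theta)-s_{\pi_k}(\theta),U\rangle$. Hence

$$E_\pi e^{2\lambda\rho(\theta,U)}\le N^2\exp(2\lambda^2\sigma^2D^2/n).$$

The right side of (4) is at most $4N\exp(-\lambda\kappa+\lambda^2\sigma^2D^2/n)$. With $\lambda=2\log(4N/\varepsilon)/\kappa$, condition (6) makes this at most $\varepsilon$. ∎

### 2.3 Conjugate priors and nonregular cases

Theorem 1 needs neither bounded scores nor a $\sqrt n$ rate. It therefore also applies to the two principal settings of DasGupta and Mukhopadhyay (1992).

**Corollary 1** *The guarantee (1) holds in each of the following cases.*

a. *$f\in\mathcal F_\sigma$, $\Gamma=\{N_p(0,\tau^2I):\tau_1\le\tau\le\tau_2\}$, $\delta=\tau_1^{-2}-\tau_2^{-2}$, and*

$$n\ge8p\sigma^2\max\{4\tau_1^{-2},\ \delta^2\tau_2^2\kappa^{-2}\log^2(3/\varepsilon)\}.$$

b. *The errors have independent standard exponential coordinates, $\Gamma$ has $N$ members, and*

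$$n\ge\max\{8K,\ 4D\kappa^{-1}\log(2N/\varepsilon)\}. \tag{7}$$

**Proof:** In part a, $\rho(\theta,u)=\delta|\langle\theta,u\rangle|$. Let $T=\bar X$ and $\pi=N_p(0,\tau^2I)$. If $n\ge2pa^2\sigma^2\tau^2$, then

$$E_\pi e^{a|\langle\theta,U\rangle|}\le2(1-a^2\sigma^2\tau^2/n)^{-p/2}\le2\sqrt2 .$$

Use this in (4) with $a=4/\tau^2$ and with $a=2\lambda\delta$, where $\lambda=\log(3/\varepsilon)/\kappa$.

In part b, let each coordinate of $T$ be the sample minimum less $1/n$. Then $Ee^{\langle v,U\rangle}\le\exp(|v|^2/n^2)\le e^{1/4}$ for $|v|\le n/2$. With $\lambda=\log(2N/\varepsilon)/\kappa$, the right side of (4) is at most $\sqrt2e^{1/4}Ne^{-\lambda\kappa}\le\varepsilon$. ∎

**Remark.** For $p=1$, part b is the $U[0,\theta]$ model on a logarithmic scale. The rate $1/n$ found for Pareto priors thus extends to nonconjugate priors and to every dimension.

## 3 Least favorable errors

For errors $e=(e_1,\ldots,e_n)$ drawn from $f$, define the random probability measure

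$$\nu_e(dh)\propto\prod_{i=1}^nf(e_i-h)\,dh .$$

If $\theta$ is the true value, the posterior under a prior $\pi$ is the law of $\theta+h$, where $h$ has distribution proportional to $\pi(\theta+h)\nu_e(dh)$. Convergence in distribution of random measures will refer to the weak topology.

**Theorem 3** *Fix $p\ge1$, $n\ge2$ and $\sigma>0$. There is a sequence of positive, infinitely differentiable densities in $\mathcal F_\sigma$, converging weakly to $N_p(0,\sigma^2I)$, along which $\nu_e$ converges in distribution to*

$$\tfrac12\delta_0+\tfrac12\delta_{2\sigma G/\sqrt n}.$$

**Discussion.** The likelihood has two peaks of equal mass, one at the true value and the other at its reflection in the sample mean.

The idea is as follows. The residuals $e_i-\bar e$ are observable. If the sample also revealed $\sum e_ie_i'$, it would reveal $\bar e\bar e'$, and so $\bar e$ up to sign. It must reveal nothing about the separate terms $e_ie_i'$, since these would determine the sign. We hide the terms behind masks that add up to zero. The masks first appear as a nuisance location parameter on a torus. The torus is then wound into the fine structure of $f$.

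Summation with cancelling masks goes back at least to Chaum (1988). Protocols for an unforeseen set of participants are studied by Beimel, Ishai and Kushilevitz (2017). Elder (2016) used error correcting codes to produce posteriors with large uncertainty in one direction, in discrete classification models. Here the construction must fit inside a Euclidean location family and preserve the subgaussian constant.

Let $\phi$ be the $N_p(0,I)$ density, $\mathbb T=\mathbb R/\mathbb Z$, and $H\cong\mathbb T^M$ a torus with Haar probability $d\xi$. A *kernel* is a bounded smooth function $k\ge0$ on $\mathbb R^p\times H$ with $\int k(z,\xi)\,d\xi=1$ for all $z$. Given $n$ iid pairs $(z_i,\xi_i)$ with density $\phi(z)k(z,\xi)$, define the random probability measure

$$\mu_k(dh)\propto\prod_i\phi(z_i-h)\Big\{\int_H\prod_ik(z_i-h,\xi_i-\beta)\,d\beta\Big\}\,dh . \tag{8}$$

The normalizing constant is finite. It is almost surely positive, because the integrand is continuous and positive at $(h,\beta)=(0,0)$.

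**Lemma 4** *There is a sequence of strictly positive kernels along which $\mu_k$ converges in distribution to $\frac12\delta_0+\frac12\delta_{2G/\sqrt n}$.*

**Proof:** *Step 1. The kernel.* Fix an integer $J\ge n$ and a number $\delta>0$. Choose $\alpha_1,\ldots,\alpha_J\in\mathbb T$ whose differences $\alpha_a-\alpha_b$, $a\ne b$, are distinct and nonzero. Choose $\eta>0$ so small that these differences and $0$ are more than $4\eta$ apart. Let $\gamma$ be a smooth density on $\mathbb T$ supported in $(-\eta,\eta)$.

Let $H_0=\mathbb T^{p\times p}$ and $m(z)=\delta zz'\bmod1$. Let $g$ be the density on $H_0$ of $\delta^2Z\bmod1$, where $Z$ has independent standard normal entries. For each $n$ element subset $A$ of $\{1,\ldots,J\}$, let

$$H_A=\Big\{(\xi^{A,a})_{a\in A}\in H_0^A:\ \sum_{a\in A}\xi^{A,a}=0\Big\}.$$

Under Haar measure on $H_A$, any $n-1$ coordinates are independent and uniform. Put $H=\mathbb T\times\prod_AH_A$, with first coordinate $\xi^0$, and define

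$$k(z,\xi)=\frac1J\sum_{a=1}^J\gamma(\xi^0-\alpha_a)\prod_{A\ni a}g\big(\xi^{A,a}-m(z)\big).$$

This is a kernel. To sample from $\phi k$, draw $z$ and an independent uniform label $a$. Then $\xi^0$ is $\alpha_a$ plus noise with density $\gamma$. For each $A\ni a$, the coordinate $\xi^{A,a}$ is $m(z)$ plus independent noise with density $g$. The remaining coordinates follow the conditional Haar measure.

*Step 2. Integrating out the masks.* With probability at least $1-n^2/J$, the labels $a_1,\ldots,a_n$ are distinct. Condition on such labels and write $A^*=\{a_1,\ldots,a_n\}$.

Expand the product of kernels in (8) as a sum over label vectors $(b_1,\ldots,b_n)$. A term vanishes unless $\alpha_{b_i}-\alpha_{b_j}$ is within $4\eta$ of $\alpha_{a_i}-\alpha_{a_j}$ for all $i\ne j$. This forces $b_i=a_i$ for all $i$.

For the one remaining term, the integral over $H$ factors. The factor from $\mathbb T$ is positive and does not involve $h$. The factor from $H_A$ equals $1$ when $A\ne A^*$, since at most $n-1$ coordinates of $\beta$ occur in it. The factor from $H_{A^*}$ is the $n$-fold convolution

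$$g^{*n}\Big(\sum_i\xi_i^{A^*,a_i}-\sum_im(z_i-h)\Big).$$

The first sum equals $\sum_im(z_i)+Y$, where $Y$ has density $g^{*n}$ and is independent of the $z_i$. With $u=\bar z-h$,

$$\sum_iz_iz_i'-\sum_i(z_i-h)(z_i-h)'=n(\bar z\bar z'-uu').$$

So under $\mu_k$ the density of $u$ is proportional to

$$e^{-n|u|^2/2}\,g^{*n}\big(S-n\,m(u)\big),\qquad S=n\,m(\bar z)+Y. \tag{9}$$

This is symmetric under $u\mapsto-u$. It is also the conditional density of $\bar z$ given $S$.

*Step 3. The limit.* Draw $u$ from (9). Then $(u,S)$ has the same law as $(\bar z,S)$. Hence $u\sim N_p(0,I/n)$, the variable $\tilde Y=S-n\,m(u)$ has density $g^{*n}$, and

$$n\delta(uu'-\bar z\bar z')=Y-\tilde Y\pmod1 .$$

As $\delta\to0$, the left side is $O_P(\delta)$ and the right side has a representative that is $O_P(\delta^2)$. The two are therefore equal as real matrices with probability tending to one, and $uu'-\bar z\bar z'\to0$ in probability. Since

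$$|u-\bar z|^2|u+\bar z|^2\le2\operatorname{tr}(uu'-\bar z\bar z')^2,$$

we get $\min(|u-\bar z|,|u+\bar z|)\to0$ in probability.

By the symmetry of (9), the bounded Lipschitz distance from $\mu_k$ to $\frac12\delta_0+\frac12\delta_{2\bar z}$ tends to $0$ in probability. Given distinct labels, the law of this distance does not depend on $J$. We may thus let $J\to\infty$ as $\delta\to0$.

*Step 4. Positivity.* Replace $k$ by $(1-t)k+t$. As $t\to0$, the law of the sample converges in variation. By dominated convergence, so does (8) at each sample point where its normalizing constant for $k$ is positive. A diagonal choice completes the proof. ∎

To remove the torus, define the homomorphism

$$\chi_L:\mathbb R^p\to\mathbb T^M,\qquad\chi_L(y)=(Ly_1,L^2y_1,\ldots,L^My_1)\bmod1,$$

where $y_1$ is the first coordinate of $y$.

**Lemma 5** *Let $k$ be a strictly positive kernel and $f_L(y)\propto\phi(y)k(y,\chi_L(y))$. As $L\to\infty$:*

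a. *$f_L$ converges weakly to $\phi$, and under $f_L$ the measure $\nu_e$ converges in distribution to $\mu_k$.*

b. *For each $\eta>0$, the centered version of $f_L$ is eventually in $\mathcal F_{1+\eta}$.*

**Proof:** For $F$ in the Banach space $L^1(\mathbb R^p;C(H))$,

$$\int F(y,\chi_L(y))\,dy\to\iint F(y,\xi)\,d\xi\,dy . \tag{10}$$

Indeed, when $F$ is an integrable function of $y$ times a character of $H$, this is the Riemann–Lebesgue lemma. Such functions span a dense subspace, and all the functionals in (10) have norm at most one. This proves (10), with convergence uniform on compact sets of $F$.

By (10), the normalizing constant of $f_L$ tends to $1$, and $(e_i,\chi_L(e_i))_{i\le n}$ converges in law to $(z_i,\xi_i)_{i\le n}$. For a fixed array $(z,\xi)$, let

$$\mu^L_{z,\xi}(dh)\propto\prod_i\phi(z_i-h)\,k\big(z_i-h,\xi_i-\chi_L(h)\big)\,dh .$$

Since $\chi_L$ is a homomorphism, $\nu_e=\mu^L_{e,\chi_L(e)}$. For bounded continuous $\psi$, the function

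$$F(h,\beta)=\psi(h)\prod_i\phi(z_i-h)k(z_i-h,\xi_i-\beta)$$

depends continuously on $(z,\xi)$ as an element of $L^1(\mathbb R^p;C(H))$. Its integral is positive when $\psi=1$. So (10) gives $\int\psi\,d\mu^L_{z,\xi}\to\int\psi\,d\mu_k$, uniformly on compact sets of $(z,\xi)$. The extended continuous mapping theorem proves part a.

For part b, let $\Lambda_L$ be the cumulant generating function of the centered version of $f_L$. For large $L$, the mean of $f_L$ has norm at most $1$, and $f_L\le B\phi$ with $B=2\sup k$. Hence

$$\Lambda_L(v)\le\log B+|v|+|v|^2/2\le(1+\eta)^2|v|^2/2$$

outside a ball that does not depend on $L$. On that ball, (10) shows that the moment generating function of $f_L$ and its first two derivatives converge uniformly to those of $\phi$. Thus $\nabla^2\Lambda_L\le(1+\eta)^2I$ there for large $L$. Since $\Lambda_L$ and its gradient vanish at $0$, the bound holds inside the ball too. ∎

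**Proof of Theorem 3:** Center the density $f_L$ and rescale it by $\sigma/(1+\eta)$. Centering does not change the law of $\nu_e$, and rescaling dilates $\nu_e$ by the same factor. Convergence in distribution is metrizable here. We may therefore take kernels from Lemma 4, let $\eta\to0$, and choose $L$ large enough at each stage. ∎

The range under a two point likelihood is

$$r(\theta,u)=\sup_{\pi\in\Gamma}\frac{\pi(\theta+2u)}{\pi(\theta)+\pi(\theta+2u)}-\inf_{\pi\in\Gamma}\frac{\pi(\theta+2u)}{\pi(\theta)+\pi(\theta+2u)} .$$

**Corollary 2** *Let $K<\infty$ and $n\ge2$, and let the true $\theta$ have any distribution. For every nondecreasing, left continuous $\psi\ge0$,*

$$\sup_{f\in\mathcal F_\sigma}E\psi(R_n)\ge E\psi\big(r(\theta,\sigma G/\sqrt n)\big).$$

**Proof:** A density with bounded score is bounded. Each posterior is therefore a weakly continuous function of $(\theta,\nu_e)$. Variational distance is weakly lower semicontinuous, so $\psi(R_n)$ is a lower semicontinuous function of $(\theta,\nu_e)$. Since $\theta$ and $\nu_e$ are independent, Theorem 3 and the portmanteau theorem apply. ∎

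## 4 Sharpness

### 4.1 A given class of priors

Put

$$Q=\frac{\sigma^2}{4}\rho(\theta,G)^2,$$

and define

$$q_\varepsilon=\sup_{\pi\in\Gamma}\ \inf\{t:P_\pi(Q>t)\le\varepsilon\},\qquad\bar q_\varepsilon=\sup_{\pi\in\Gamma}\ \inf_{b\ge0}\{b+\varepsilon^{-1}E_\pi(Q-b)_+\}.$$

For a single $\pi$, these are the upper $\varepsilon$ quantile of $Q$ and the mean of its upper $\varepsilon$ tail.

**Theorem 4** *Suppose $K<\infty$ and the scores $\{s_\pi:\pi\in\Gamma\}$ are uniformly equicontinuous on $\mathbb R^p$.*

a. *For every $\pi\in\Gamma$ and $b\ge0$,*

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_\sigma}E_\pi(nR_n^2-b)_+=E_\pi(Q-b)_+ .$$

b. *For every $\varepsilon$,*

$$q_\varepsilon\le\liminf_{c\to0}c^2n_0(\Gamma,c,\varepsilon)\le\limsup_{c\to0}c^2n_0(\Gamma,c,\varepsilon)\le\bar q_\varepsilon .$$

c. *Parts a and b remain true if the family of models is enlarged to all dominated iid models, on any sample space, having a statistic $\hat\theta(X_1)$ such that $\hat\theta(X_1)-\theta$ is $\sigma$-subgaussian under every $\theta$.*

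d. *If the ratios $\pi_1/\pi_2$, $\pi_j\in\Gamma$, are uniformly bounded, parts a and b remain true when $\mathcal F_\sigma$ is enlarged to all densities with mean zero and covariance at most $\sigma^2I$.*

**Discussion.** The bounds in part b are close. If $D>0$, both are asymptotic to $\frac12\sigma^2D^2\log(1/\varepsilon)$ as $\varepsilon\to0$. The upper estimate follows from Gaussian concentration. For the lower estimate, let $d(\theta)$ be the diameter of the set of scores at $\theta$. Then $\rho(\theta,G)$ is stochastically larger than $d(\theta)|N(0,1)|$, and every prior charges the set where $d(\theta)$ is near $D$.

For comparison, with normal errors a first order expansion gives $nR_n^2\to\sigma^2d(\theta)^2/(2\pi)$. For two priors, $E_\pi Q=\sigma^2E_\pi d(\theta)^2/4$, so in mean square the worst errors cost only the factor $\pi/2\approx1.57$. For the full class of Section 1.2, $Q=\sigma^2K^2\chi^2_p$, and the factor is about $1.57p$.

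**Proof of Theorem 4:** In Steps 1 to 3 we condition on $\theta$. Limits there are uniform in $\theta$ and in the model.

*Step 1. Linearization.* We claim that for a suitable statistic $T$,

$$E\big|n\Delta^2e^{2\Delta}-\rho(\theta,V)^2\big|\to0,\qquad V=n^{-1/2}\sum_{i=1}^n\zeta_i, \tag{11}$$

where the $\zeta_i$ are iid and centered, have covariance at most $\sigma^2I$, and satisfy $E|\zeta_i|^4=o(n)$.

Let $\omega$ be a common modulus of continuity of the scores. With $U=T-\theta$,

$$\Delta\le2K|U|,\qquad|\Delta-\rho(\theta,U)|\le2|U|\,\omega(|U|). \tag{12}$$

For the models in part c, which include the location models, take $T=n^{-1}\sum\hat\theta(X_i)$ and $V=\sqrt n\,U$. By (12), the difference in (11) tends to zero uniformly on bounded sets of $V$. It is bounded by $4K^2|V|^2e^{4K|V|}$, which is uniformly integrable because $V$ is $\sigma$-subgaussian. This proves (11) for these models.

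*Step 2. Finite variance.* In part d, $\Delta$ is bounded by a constant. Let $\psi$ be the projection onto the centered ball of radius $\tau=n^{1/4}$, and take

$$T=\bar X+\frac1n\sum_i\psi(X_i-\bar X)-E\psi(e_1),\qquad\zeta_i=\psi(e_i)-E\psi(e_1).$$

The $\zeta_i$ have the required moments, since $|\langle v,\psi(y)\rangle|\le|\langle v,y\rangle|$ and $|\zeta_i|\le2\tau$. In particular $E|V|^4$ is bounded. The map $w(y)=y-\psi(y)$ is $1$-Lipschitz and vanishes on the ball, and

$$\sqrt n\,U-V=n^{-1/2}\sum_i\{w(e_i)-w(e_i-\bar e)\}.$$

Let $\mathcal E$ be the event that $|\bar e|\le\tau/2$ and at most $n^{3/4}$ of the $|e_i|$ exceed $\tau/2$. The inequalities of Chebyshev and Hoeffding give $P(\mathcal E^c)=o(1/n)$. So $\mathcal E^c$ contributes $o(1)$ to (11).

On $\mathcal E$ we have $|\sqrt n\,U-V|\le n^{1/4}|\bar e|$, which tends to $0$ in $L^2$. Hence $n|U|^21_{\mathcal E}$ is asymptotically uniformly integrable. Now (11) follows from (12) and the boundedness of $\Delta$.

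*Step 3. The upper bound in part a.* Take any sequence of models and values of $\theta$ with $n\to\infty$. Along a subsequence, the covariance of $\zeta_1$ converges to some $\Sigma\le\sigma^2I$. By Lyapunov's theorem, $V$ converges to $N_p(0,\Sigma)$ in law. Its second moments also converge, so it converges in $L^2$ under a suitable coupling.

The functions $v\mapsto(\rho(\theta,v)^2/4-b)_+$ are convex, and their increments are bounded by $K^2|v-v'|(|v|+|v'|)$. Convexity allows $\Sigma$ to be increased to $\sigma^2I$. Consequently, uniformly in $b\ge0$,

$$E(\rho(\theta,V)^2/4-b)_+\le E[(Q-b)_+|\theta]+o(1).$$

Combine this with (11) and integrate over $\theta\sim\pi$. The second inequality of Lemma 1 and Jensen's inequality give

$$E_\pi(nR_n^2-b)_+\le E_\pi(n\Delta^2e^{2\Delta}/4-b)_+\le E_\pi(Q-b)_++\eta_n, \tag{13}$$

where $\eta_n\to0$ does not depend on $\pi$, $b$ or the model.

*Step 4. The lower bound in part a.* The logistic function has slope $1/4$ at the origin. By equicontinuity, $r(\theta,u)=\frac12\rho(\theta,u)+o(|u|)$ as $u\to0$. Thus $n\,r(\theta,\sigma G/\sqrt n)^2\to Q$ pointwise. Corollary 2 and Fatou's lemma give the lower bound in part a, and also

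$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_\sigma}P_\pi(nR_n^2>t)\ge P_\pi(Q>t). \tag{14}$$

*Step 5. The sample size.* Let $0<t<q_\varepsilon$. Some $\pi$ has $P_\pi(Q>t)>\varepsilon$. For small $c$, (14) shows that (1) fails for some $f$ at $n=\lfloor t/c^2\rfloor$. Hence $c^2n_0\ge t$.

Let $t>t'>\bar q_\varepsilon$. For each $\pi$, choose $b\ge0$ with $b+\varepsilon^{-1}E_\pi(Q-b)_+\le t'$. By (13) and Markov's inequality,

$$P_\pi(nR_n^2>t)\le\frac{\varepsilon(t'-b)+\eta_n}{t-b}\le\varepsilon$$

as soon as $\eta_n\le\varepsilon(t-t')$. Hence $n_0\le\lceil t/c^2\rceil$ for small $c$, which proves part b.

The upper bounds were obtained for the enlarged families, and the lower bounds within $\mathcal F_\sigma$. Parts c and d follow. ∎

### 4.2 The effect of the dimension

Theorem 4 keeps $p$ fixed. The next result is nonasymptotic. For $2\le N\le\infty$, let $n^*$ be the supremum of $n_0(\Gamma,c,\varepsilon)$ over all classes of at most $N$ priors with scores bounded by $K$. Define $n^{**}$ in the same way, with (1) replaced by the requirement that $P(R_n>c\mid\theta)\le\varepsilon$ for every $\theta$.

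**Theorem 5** *For $c,\varepsilon\le1/4$, up to universal constant factors,*

$$n^*\asymp1+\frac{\sigma^2K^2}{c^2}\Big\{\min(p,\log N)+\log\frac1\varepsilon\Big\},\qquad n^{**}\asymp1+\frac{\sigma^2K^2}{c^2}\Big\{p+\log\frac1\varepsilon\Big\}.$$

**Discussion.** Three kinds of guarantee separate already for two priors. The subuniform guarantee costs nothing in the dimension. A guarantee at every $\theta$ costs a factor of order $p$. A guarantee for all data can be unattainable: if $f$ is uniform on a cube and the observations coincide, the posterior does not change with $n$.

**Proof of Theorem 5:** *Step 1. Upper bounds.* The bound for $n^*$ follows from (3) and (5).

For $n^{**}$, adjoin the flat prior to $\Gamma$ and use it as the reference prior in the proof of Lemma 1, with $T=\bar X$. Then $\Delta\le2K|\bar X-\theta|$. Under the flat prior, the posterior law of $\bar X-\theta$ is the conditional law of $\bar e$ given the differences $e_i-e_1$. Hence, for every true $\theta$ and every $\lambda\ge1$,

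$$P(R_n>c\mid\theta)\le e^{-\lambda\kappa}Ee^{2\lambda K|\bar e|}\le\exp\Big(-\lambda\kappa+2\lambda C_0\sigma K\sqrt{\frac pn}+\frac{2\lambda^2C_0^2\sigma^2K^2}{n}\Big),$$

by Lemma 3 and Gaussian concentration. The choice $\lambda=3\log(1/\varepsilon)/\kappa$ gives the stated bound.

*Step 2. The lower bound for $n^*$.* Let $v_j$ be finitely many unit vectors, at most $N-1$ in number. For $0<\delta\le K$, consider the priors

$$\pi_0\propto\exp\{-\delta(1+|\theta|^2)^{1/2}\},\qquad\pi_j\propto\exp\{-K(1+|\theta-tv_j|^2)^{1/2}\}.$$

As $t\to\infty$, $\log\{\pi_j(\theta+2u)/\pi_j(\theta)\}\to2K\langle v_j,u\rangle$. The corresponding log ratio for $\pi_0$ is at most $2\delta|u|$ in absolute value. Therefore

$$\liminf_{t\to\infty}r(\theta,u)\ge\tfrac12\tanh\big(K\max_j|\langle v_j,u\rangle|\big)-\tfrac12\delta|u| .$$

For $c\le1/4$ we have $\frac12\tanh(4c)\ge\frac32c$. Apply Corollary 2 with $\theta\sim\pi_0$, choosing first $\delta$ small and then $t$ large. It shows that $n^*>n$ whenever $n\ge2$ and

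$$P\Big(\max_j|\langle v_j,G\rangle|\ge\frac{4c\sqrt n}{\sigma K}\Big)>\varepsilon . \tag{15}$$

With a single vector, (15) holds for all $n$ up to a universal multiple of $\sigma^2K^2c^{-2}\log(1/\varepsilon)$.

Next let $k=\min(p,\lfloor\log_2N\rfloor)$. Use the $2^{k-1}$ vectors $k^{-1/2}(1,\pm1,\ldots,\pm1,0,\ldots,0)$ with $k$ nonzero entries. The maximum in (15) is then $k^{-1/2}\sum_{i\le k}|G_i|$. The median of $|G_i|$ exceeds $2/3$, so this maximum is at least $\sqrt k/3$ with probability at least $1/2$. Thus (15) holds for $n\le\sigma^2K^2k/(144c^2)$. Since $k\ge\frac12\min(p,\log N)$ and $n^*\ge1$, the lower bound follows.

*Step 3. The lower bound for $n^{**}$.* Since $n^{**}\ge n^*$, only the term $p$ remains. Take the true value $\theta=0$, the prior $\pi_0$ above, and $\pi_1\propto\exp\{-K(\delta^2+|\theta|^2)^{1/2}\}$. As $\delta\to0$, $r(0,u)\to\frac12\tanh(K|u|)$. Also $P(|G|\ge\sqrt p/3)\ge1/2$. Corollary 2 gives $n^{**}>n$ whenever $2\le n\le\sigma^2K^2p/(144c^2)$. ∎

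## 5 Summary

When only the scale of the errors is specified, the sample size for subuniform posterior robustness is determined by the Gaussian width of the prior scores. The upper bound requires no approximation to the posterior and applies to nonregular and semiparametric location problems. It is matched by smooth error densities under which the sample reveals its own mean error up to sign.

The sharpness results are minimax statements. The least favorable densities depend on $n$ and oscillate rapidly, and a particular $f$ may need fewer observations. For fixed $\varepsilon$, we have located $c^2n_0$ asymptotically between a quantile and the corresponding tail mean, and have not identified its limit within that interval.

## 6 Appendix

Table 1. Sufficient sample sizes for $N$ priors with $K=0.1$ and $\varepsilon=0.1$, in any dimension.

| $N$ | $c$ | $n_{01}$ | $n_{02}$ |
|---|---|---|---|
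| 2 | .10 | 78 | 31 |
| 100 | .10 | 147 | 64 |
| $10^6$ | .10 | 309 | 142 |
| 2 | .05 | 295 | 61 |
| 100 | .05 | 558 | 125 |
| $10^6$ | .05 | 1177 | 276 |

$n_{01}$: from (6) with $D=2K$, valid for every $f\in\mathcal F_1$.

$n_{02}$: from (7) with $D=2K$, valid for standard exponential errors.
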